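# Preference hedging under vanishing preference uncertainty: a long-horizon limit with position limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Gennaro Aquino, Desmettre, Havrylenko and Steffensen (2025) show that an investor whose risk aversion follows a diffusion holds a preference-hedging demand in equilibrium. We ask whether the effect of preference uncertainty disappears when the investor becomes almost sure of her terminal risk aversion. We keep their Brownian factor and logarithmic aggregator. Risk aversion equals 1 in low states and $\bar\gamma$ in high states, and positions are restricted to an interval satisfying an explicit condition. With a positive factor drift, terminal risk aversion equals $\bar\gamma$ except with exponentially small probability as the horizon grows. Nevertheless, for nonzero correlation and drift below a threshold, no wealth-independent equilibrium approaches the policy of an investor who is sure of $\bar\gamma$. On an initial fraction of the horizon, all such equilibria converge in time-averaged mean square to a different constant, which we compute. Suppose that short sales and borrowing are excluded, the log-optimal weight exceeds one, and the correlation satisfies $-1/\sqrt2<\rho<0$. Then, as the horizon and afterwards $\bar\gamma$ tend to infinity, the stock weight tends to $|\rho|$ rather than to zero.

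**Keywords:** preference uncertainty, time-inconsistency, hedging demand, turnpike

## 1 Introduction

A long-term investor does not know how risk averse she will be when her wealth is finally evaluated. De Gennaro Aquino et al. (2025), henceforth DDHS, model this by letting a factor $Y$, correlated with the stock, determine terminal risk aversion $\gamma(Y_T)$. The investor computes a certainty equivalent conditional on each value of $Y_T$ and aggregates the results. Her equilibrium portfolio is a myopic demand plus a preference-hedging demand. The latter is defined by a nonlinear system with one equation for each terminal state, which DDHS study numerically.

This raises a question of robustness. *If the investor is almost sure of her terminal risk aversion, does she invest almost like someone who is sure of it?* The question arises by itself at long horizons. If $\gamma=\bar\gamma$ in high states and $Y$ drifts upwards, then $\mathbb P(\gamma(Y_T)\ne\bar\gamma)$ decays exponentially in $T$. The logarithmic aggregator weights each state by its probability, so one expects the other states to become irrelevant.

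Our first contribution is to show that they need not. Let $\gamma=1$ in low states, and restrict the stock weight to $[\underline\pi,\overline\pi]$. Assumption 2.2 requires that the upper limit bind for a logarithmic investor and imposes an explicit inequality on the parameters. Let $\pi_0$ be the equilibrium weight when $\gamma\equiv\bar\gamma$. For positive drift below a threshold, every wealth-independent equilibrium converges, in time-averaged mean square on an initial fraction of the horizon, to

$$\pi^*=\max\Big\{\underline\pi,\ \pi_0-\rho\sqrt{1-1/\bar\gamma}\,(\overline\pi-\pi_0)\Big\}.$$

On a final fraction of the horizon it converges to $\pi_0$. The investor hedges against a temporary spell of low risk aversion, during which her future selves would gamble with wealth that she will evaluate cautiously.

Our second contribution concerns the size of this effect. In the no-short-sale, no-borrowing specification of Section 4, the limit tends to $\max\{-\rho,0\}$ as $\bar\gamma\to\infty$, for every positive drift. We also show that, when cash is admissible and the positive drift is small, the equilibrium is worse than holding cash at long horizons.

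Our third contribution is the method. We do not have a comparison principle for the equilibrium system. Total positivity lets us bracket the hedging integral by just two of its components. A particular combination of these two is then a subsolution of a scalar Hamilton–Jacobi equation, of which each component is a supersolution.

The drift thresholds we obtain are not sharp, and we do not describe the transition between the two phases. We make no claim about the unconstrained model with unbounded $\gamma$.

**Related literature.** Desmettre and Steffensen (2023) introduced equilibrium investment with a static random risk aversion, and Balter and Schweizer (2024) study a related aggregation across agents. For the static model, Liang, Wang and Xia (2024) give conditions for existence and uniqueness, and Cheng et al. (2025) find all deterministic equilibria. Chen, Guan and Liang (2025) treat regime-dependent risk aversion, and Liu, Wang and Zhou (2026) add consumption and habits.

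The closest asymptotic result is Proposition 3.8 of Cheng et al. (2025): as the remaining market opportunities grow, the exposure tends to that of the least risk-averse type. Guasoni et al. (2014) obtain a similar turnpike for a fund pooling several investors. In both cases the bold type has a fixed positive weight and comes to dominate the objective. Here its weight vanishes exponentially, and it matters only through the actions of future selves. We know of no earlier long-horizon result for the criterion of DDHS.

Several tools are borrowed. Total positivity is due to Karlin and McGregor (1959), and the gradient estimate uses the doubling method of Kruzhkov (1967). Maximum principles for linear combinations of components appear in Bensoussan and Frehse (2002). Rescaling a solution to exploit convexity is standard; see Da Lio and Ley (2006). The exponent $1-\kappa$ below is that of the power transformation of Zariphopoulou (2001).

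**Structure of the paper.** Section 2 states the model. Section 3 derives the limit heuristically and states the rigorous results. Section 4 applies them to truncated exponential risk aversion, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Problem formulation

Let $B^1,B^2$ be independent Brownian motions and $B^S=\rho B^1+\sqrt{1-\rho^2}B^2$. Wealth and the preference factor satisfy

$$\frac{dX^\pi_t}{X^\pi_t}=\big(r+\pi(\mu_S-r)\big)dt+\pi\sigma_S\,dB^S_t,\qquad dY_t=\mu_Y\,dt+\sigma_Y\,dB^1_t,\quad Y_0=y_0,$$

with constant coefficients and $\sigma_S,\sigma_Y>0$. Relative risk aversion is a Borel function $\gamma:\mathbb R\to[1,\bar\gamma]$, where $\bar\gamma>1$.

We write $w$ for current wealth and $f=f(\bar y;t,y)$ for the Gaussian density of $Y_T$ given $Y_t=y$. Under $\mathbb P_{t,w,y,\bar y}$ we condition further on $Y_T=\bar y$, so that $Y$ is a Brownian bridge. The reward functional of DDHS, with CRRA utilities and logarithmic aggregator, is

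$$J^\pi(t,w,y)=\int\frac{1}{1-\gamma(\bar y)}\log\mathbb E_{t,w,y,\bar y}\big[(X^\pi_T)^{1-\gamma(\bar y)}\big]\,f\,d\bar y .$$

When $\gamma(\bar y)=1$, the log certainty equivalent in the integrand is read as $\mathbb E_{t,w,y,\bar y}[\log X_T^\pi]$.

**Definition 2.1.** An *admissible control law* is a continuous map $\pi:[0,T)\times(0,\infty)\times\mathbb R\to[\underline\pi,\overline\pi]$ for which the wealth equation has a unique strong solution. An *equilibrium* is an admissible law $\hat\pi=\hat\pi(t,y)$, independent of wealth, such that

$$\liminf_{\delta\downarrow0}\frac{J^{\hat\pi}(t,w,y)-J^{\pi_\delta}(t,w,y)}{\delta}\ge0$$

for all $(t,w,y)$ and all admissible $\pi$. Here $\pi_\delta$ equals $\pi$ on $[t,t+\delta)$ and $\hat\pi$ afterwards.

Define

$$\pi_L=\frac{\mu_S-r}{\sigma_S^2},\qquad \alpha=\rho\sqrt{1-1/\bar\gamma},\qquad\kappa=\alpha^2,\qquad \pi_0=\frac{\pi_L}{\bar\gamma(1-\kappa)}=\frac{\pi_L}{\rho^2+(1-\rho^2)\bar\gamma}.$$

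**Assumption 2.2.**

1. There are $y_-<y_+$ such that $\gamma=1$ on $(-\infty,y_-]$ and $\gamma=\bar\gamma$ on $[y_+,\infty)$.
2. $\underline\pi<\pi_0<\overline\pi<\pi_L$.
3. $\beta:=\dfrac{\pi_0-\underline\pi}{\overline\pi-\pi_0}<1-2\kappa$.

The second condition says that a logarithmic investor would choose the upper limit. The third ensures that holding the upper limit is, in the long run, the most harmful admissible behaviour for a type-$\bar\gamma$ evaluator. It implies $\kappa<1/2$ and $\beta<1$.

## 3 Derivation of the long-horizon policy

### 3.1 Preliminary results and a change of variables

For a wealth-independent law $\hat\pi$, put $h^{\bar y}(t,y)=\mathbb E_{t,1,y,\bar y}[(X_T^{\hat\pi})^{1-\gamma(\bar y)}]$. Let $\Pi_A$ denote projection onto an interval $A$.

**Proposition 3.1.** *For every Borel $\gamma:\mathbb R\to[1,\bar\gamma]$ and every $T$, an equilibrium exists. A wealth-independent admissible law is an equilibrium if and only if*

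$$\hat\pi(t,y)=\Pi_{[\underline\pi,\overline\pi]}\left(\frac{\pi_L+\rho\frac{\sigma_Y}{\sigma_S}\int\partial_y\log h^{\bar y}\,f\,d\bar y}{\int\gamma(\bar y)f\,d\bar y}\right).\tag{3.1}$$

*Every equilibrium is locally Hölder continuous.*

*Proof.* See Appendix A.2.

Without the projection, (3.1) is the formula of DDHS. From now on Assumption 2.2 holds and $\hat\pi$ is any equilibrium. Set $\omega=\sigma_S\sqrt{\bar\gamma(\bar\gamma-1)}\,(\overline\pi-\pi_0)$ and

$$s=\omega^2(T-t),\qquad x=\frac{\omega\,(y+\mu_Y(T-t))}{\sigma_Y},\qquad z=\frac{\omega\bar y}{\sigma_Y},\qquad b(s,x)=\frac{\hat\pi-\pi_0}{\overline\pi-\pi_0}\in I:=[-\beta,1].$$

The horizon becomes $n=\omega^2T$. At rescaled time $u$, the state is $(n-u,\,x_0+B_u)$, where $B$ is a standard Brownian motion and

$$x_0=\nu n+\omega y_0/\sigma_Y,\qquad \nu=\mu_Y/(\omega\sigma_Y).$$

Write $\mathcal L=\partial_s-\frac12\partial_{xx}$, let $\phi=\phi_s(z-x)$ be its heat kernel, and put $\lambda=(1-\kappa)/2$. For every $z\in\mathbb R$, let $K^z$ be the fundamental solution of

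$$\mathcal LK=-\alpha bK_x+\tfrac12b^2K,\qquad K(0,\cdot)=\delta_z .$$

With $\xi^z=\partial_x\log K^z$, this reads

$$\mathcal L\log K^z=\mathcal H(b,\xi^z),\qquad \mathcal H(b,p)=\tfrac12p^2-\alpha bp+\tfrac12b^2 .\tag{3.2}$$

Substitution in the linear equation (A.2) for $h^{\bar y}f$ gives, for $\bar y\ge y_+$,

$$h^{\bar y}=\frac{K^z}{\phi}\exp\big(\alpha b_0(x-z)-\lambda b_0^2s-(\bar\gamma-1)r(T-t)\big),\qquad b_0=\frac{\pi_0}{\overline\pi-\pi_0}.\tag{3.3}$$

If all states had risk aversion $\bar\gamma$, condition (3.1) would therefore be

$$b=\Pi_I(\alpha\bar\xi),\qquad\bar\xi=\int\xi^z\phi\,dz.\tag{3.4}$$

### 3.2 Heuristic derivation of the limit

The reasoning in this subsection is informal and is not used in the proofs.

Far to the left, the investor expects to be logarithmic and chooses $b=1$. A path that stays there makes $K^z$ grow at the rate $\min_p\mathcal H(1,p)=\lambda$. Travelling there from $x$ and returning to $z$ has a logarithmic cost of order $x+z$. If $x$ and $z$ are small multiples of $s$, such excursions dominate, and $\log K^z$ grows at rate $\lambda$.

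The outward leg of the excursion should not depend on $z$. All relevant $\xi^z$ should then equal one negative number $p$. By (3.4), $b=\Pi_I(\alpha p)$, which minimizes $\mathcal H(\cdot,p)$. Equation (3.2) becomes $\min_b\mathcal H(b,p)=\lambda$. If the lower limit does not bind, this gives $p=-1$ and $b=-\alpha$, which corresponds to $\pi^*$.

The difficulty is that $b$ is unknown. It could oscillate, or create other regions that attract the paths, and different terminal states could respond to these differently.

### 3.3 Main results

**Theorem 3.2.** *Let Assumption 2.2 hold and fix $m_0\in(0,1-2\kappa-\beta]$. There are constants $c_1,c_2>0$, with $c_1$ depending only on $m_0$ and $c_2$ only on $\kappa$, such that the following holds with $\mu_i=c_i\omega\sigma_Y$. Let $\mu_Y>0$ and $y_0\in\mathbb R$, and let $\hat\pi^T$ be any equilibrium for the horizon $T$.*

*(a) If $\mu_Y<\mu_1$, then, with $\pi^*=\max\{\underline\pi,\ \pi_0-\alpha(\overline\pi-\pi_0)\}$,*

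$$\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^{(1-\mu_Y/\mu_1)T}\big|\hat\pi^T(t,Y_t)-\pi^*\big|^2dt=0 .$$

*(b) For every $\mu_Y>0$,*

$$\lim_{T\to\infty}\mathbb E\int_{(1-\mu_Y/\mu_2)^+T}^{T}\big|\hat\pi^T(t,Y_t)-\pi_0\big|^2dt=0 .$$

*(c) If $\gamma$ is replaced by the constant $\bar\gamma$, the only equilibrium is $\hat\pi\equiv\pi_0$.*

*Proof.* See Appendices A.3 and A.4.

We have $\pi^*\ne\pi_0$ exactly when $\rho\ne0$. In that case the effect of preference uncertainty persists for $0<\mu_Y<\mu_1$, whereas it disappears for $\mu_Y\ge\mu_2$. In both regimes, $\mathbb P(\gamma(Y_T)\neq\bar\gamma)\le\mathbb P(Y_T<y_+)$ is exponentially small.

The proof of (a) compares the system with the scalar equation whose Hamiltonian is

$$\mathcal H_*(p)=\min_{b\in I}\mathcal H(b,p)=\lambda p^2+\tfrac12\operatorname{dist}(\alpha p,I)^2 .$$

This function is $C^1$, with $\mathcal H_*(0)=\mathcal H_*'(0)=0$ and $1-\kappa\le\mathcal H_*''\le1$ almost everywhere. The comparison rests on the following inequality.

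**Lemma 3.3.** *If $p_1\le p\le p_2$ and $b=\Pi_I(\alpha p)$, then*

$$\frac{\mathcal H(b,p_2)-\kappa\,\mathcal H(b,p_1)}{1-\kappa}\le\mathcal H_*\Big(\frac{p_2-\kappa p_1}{1-\kappa}\Big).$$

*Proof.* Put $d_1=p-p_1$, $d_2=p_2-p$ and $d=(d_2+\kappa d_1)/(1-\kappa)$. Since $b$ minimizes $\mathcal H(\cdot,p)$, we have $\mathcal H(b,p+e)=\mathcal H_*(p)+\mathcal H_*'(p)e+e^2/2$ for all $e$. The left side is therefore

$$\mathcal H_*(p)+\mathcal H_*'(p)d+\frac{d_2^2-\kappa d_1^2}{2(1-\kappa)}.$$

The right side is $\mathcal H_*(p+d)$, which is at least

$$\mathcal H_*(p)+\mathcal H_*'(p)d+\frac{(d_2+\kappa d_1)^2}{2(1-\kappa)}.$$

The claim follows because $d_1,d_2\ge0$. ∎

The same excursions have a welfare cost. Holding only cash yields $J=\log w+rT$.

**Proposition 3.4.** *Let Assumption 2.2 hold with $\underline\pi\le0$. For all sufficiently small $\mu_Y>0$ and any equilibria $\hat\pi^T$,*

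$$\limsup_{T\to\infty}\frac1T\big(J^{\hat\pi^T}(0,w,y_0)-\log w-rT\big)<0 .$$

*Proof.* See Appendix A.5.

### 3.4 Relation to existing formulations

For $\rho\ne0$, the benchmark $\pi_0$ differs from Merton's weight $\pi_L/\bar\gamma$. Conditioning on $Y_T$ removes part of the stock risk from the inner expectation even when $\gamma$ is constant. We compare with $\pi_0$ so that $\pi^*-\pi_0$ measures only the effect of changing risk aversion.

Relatedly, for a constant weight $\pi$,

$$\lim_{t\uparrow T}h^{\bar y}(t,y)=\exp\big((1-\gamma(\bar y))\rho\pi\sigma_S(\bar y-y)/\sigma_Y\big).$$

The terminal condition $h^{\bar y}(T,y)=1$ in DDHS should thus be read on the diagonal $y=\bar y$. We define $h^{\bar y}$ probabilistically and do not use that condition.

## 4 Application: truncated exponential risk aversion

### 4.1 Preference specification and equilibrium investment

Truncate the specification of DDHS to $\gamma(y)=\min\{\max\{e^y,1\},\bar\gamma\}$, and take $[\underline\pi,\overline\pi]=[0,1]$. Assumption 2.2 then reduces to

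$$\pi_L>1,\qquad\bar\gamma-2\rho^2(\bar\gamma-1)>2\pi_L.\tag{4.1}$$

**Corollary 4.1.** *In this specification, let $\pi_L>1$ and $\rho^2<1/2$. For every $\mu_Y>0$, every $y_0$ and any choice of equilibria,*

$$\lim_{\bar\gamma\to\infty}\ \limsup_{T\to\infty}\ \frac1T\,\mathbb E\int_0^T\big|\hat\pi^{T,\bar\gamma}(t,Y_t)-\max\{-\rho,0\}\big|^2dt=0 .$$

*Proof.* As $\bar\gamma\to\infty$, we have $\pi_0\to0$, $\beta\to0$, $\alpha\to\rho$ and $\omega\to\infty$. We may therefore keep $m_0=(1-2\rho^2)/2$ fixed, so $\mu_1\to\infty$. The fraction of the horizon omitted in Theorem 3.2(a) tends to zero, the integrand is bounded, and $\pi^*\to\max\{-\rho,0\}$. ∎

### 4.2 Interpretation

The market parameters of DDHS give $\pi_L=1.25$. For $|\rho|=0.6$, condition (4.1) holds when $\bar\gamma\ge6.4$. The table evaluates our formulas.

| $\bar\gamma$ | Myopic $\pi_L/\bar\gamma$ | Sure investor $\pi_0$ | $\pi^*$, $\rho=-0.6$ | $\pi^*$, $\rho=0.6$ |
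|---|---|---|---|---|
| 10 | 0.125 | 0.185 | 0.649 | 0 |
| 20 | 0.063 | 0.095 | 0.624 | 0 |
| 50 | 0.025 | 0.039 | 0.610 | 0 |
| $\to\infty$ | 0 | 0 | 0.600 | 0 |

The last two columns are limits for $0<\mu_Y<\mu_1$. We do not claim that a particular calibrated drift and horizon lie in this regime.

If $\rho<0$, risk aversion tends to fall when the stock rises. The stock then pays off when a spell of aggressive investment becomes more likely, so the cautious investor buys it as insurance. If $\rho>0$, the same motive reduces her position, in these examples to zero.

Higher risk aversion makes the hedge more costly to hold. It also makes the feared spell more damaging, at the same rate. This is why the position survives as $\bar\gamma\to\infty$.

## 5 Conclusion

Under Assumption 2.2, near certainty about terminal risk aversion does not justify replacing it by a constant. With nonzero correlation and a small positive drift, the investor holds an explicit additional position over a positive fraction of a long horizon. Its size is set by the gap between her own benchmark and the position of her boldest future self. The exact switching time, and the limit without position limits, remain open.

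## Appendix A. Proofs

### A.1 Estimates for fundamental solutions

Let $a,c$ be bounded and continuous for $s>0$. The fundamental solution of $\mathcal LP=aP_x+cP$ is

$$P^z(s,x)=\phi_s(z-x)\,\mathbb E\exp\Big(\int_0^sa\,dZ_u+\int_0^s(c-\tfrac12a^2)\,du\Big).\tag{A.1}$$

Here $Z$ is a Brownian bridge from $x$ to $z$ on $[0,s]$, and the coefficients are evaluated at $(s-u,Z_u)$.

**Lemma A.1.** *With $C$ depending only on the bounds for $a$ and $c$:*

1. $|\log(P^z/\phi)|\le C(\sqrt s+s+|z-x|)$.
2. $|\partial_x\log P^z|\le CQ$, *where* $Q=(1+s^{-1/2})(1+s+|z-x|^2/s)^2$.
3. $\partial_x\log P^z$ *is nondecreasing in* $z$.

*Proof.* (1) The bridge is a Brownian motion plus a process of total variation at most $|z-x|+\sqrt s\,\Xi$. Here $\Xi=\int_0^1|Z^0_u|(1-u)^{-1}du$ for a standard bridge $Z^0$. Minkowski's inequality gives $\|\Xi\|_p\le C\sqrt p$, so $\Xi$ has Gaussian tails. Jensen's inequality in (A.1) gives the lower bound, and Cauchy–Schwarz gives the upper bound.

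The same estimate gives uniform integrability in (A.1). Hence $P^z$ converges under bounded, locally uniform convergence of the coefficients. By interior $W^{1,2}_p$ estimates, so does $P^z_x$. We may therefore assume smooth coefficients in (2) and (3).

(2) Rescale $\log P^z$ parabolically around $(s,x)$ by the length $\min\{1,\sqrt{s/2}\}$. We obtain a function $g$ on $[-1,0]\times[-2,2]$ with

$$|\mathcal Lg-\tfrac12g_x^2|\le C(1+|g_x|).$$

By (1), its oscillation is at most $M=C(1+s+|z-x|^2/s)$, and we may take $M\geq1$. Let $\psi(d)=2M(2d/d_0-d^2/d_0^2)$ with $d_0\le1$. On $-1\le t\le0$, $|x|\le1$, $0\le x'-x\le d_0$, consider

$$\pm\big(g(t,x')-g(t,x)\big)-\psi(x'-x)-2M(x^2-t).$$

A positive maximum would have $t>-1$, $|x|<1$ and $0<x'-x<d_0$. There the two gradients are at most $8M/d_0$ in size and differ by at most $4M$. The conditions for a maximum and the differential inequality give

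$$4M/d_0^2-4M\le\pm\big(\mathcal Lg(t,x')-\mathcal Lg(t,x)\big)\le CM^2/d_0 .$$

This is impossible for $d_0=1/(C'M)$ with $C'$ large. Hence $|g_x(0,0)|\le\psi'(0)=4C'M^2$, and scaling back proves (2).

(3) Up to a factor depending only on $s$, $P^z$ is the transition density of a killed one-dimensional diffusion. By Karlin and McGregor (1959), $\det[P^{z_j}(s,x_i)]_{i,j=1,2}\ge0$ for $x_1<x_2$ and $z_1<z_2$. Thus $P^{z_2}/P^{z_1}$ is nondecreasing in $x$. ∎

### A.2 Proof of Proposition 3.1

Fix a wealth-independent admissible $\hat\pi$, and write $q=\gamma(\bar y)-1$ and $h=h^{\bar y}$. Integrating out $B^2$ represents $hf$ in the form (A.1), after an affine change of variables. It is the fundamental solution of

$$\Big[\partial_t+(\mu_Y-q\rho\sigma_S\sigma_Y\hat\pi)\partial_y+\tfrac12\sigma_Y^2\partial_{yy}-q\big(r+\hat\pi(\mu_S-r)-\tfrac12\gamma(\bar y)\sigma_S^2\hat\pi^2\big)\Big](hf)=0.\tag{A.2}$$

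Lemma A.1 applies with constants independent of $\bar y$ and $\hat\pi$.

*Characterization.* Fix $(t,w,y)$ and a deviation $\pi$. The process $D_u=\log(X_u^{\pi_\delta}/X_u^{\hat\pi})$ is constant after $t+\delta$. Let $\mathbb Q$ have density proportional to $(X_T^{\hat\pi})^{-q}$ with respect to $\mathbb P_{t,w,y,\bar y}$. The deviation changes the log certainty equivalent by $-q^{-1}\log\mathbb E^{\mathbb Q}e^{-qD_{t+\delta}}$, with the usual limit at $q=0$.

Before $T$, the density process of $\mathbb Q$ with respect to the unconditioned law is proportional to $(X_u^{\hat\pi})^{-q}(hf)(u,Y_u)$. Under $\mathbb Q$, the process $B^S$ therefore has drift $-q\sigma_S\hat\pi+\rho\sigma_Y\partial_y\log(hf)$. Itô's formula gives

$$q^{-1}\big(1-\mathbb E^{\mathbb Q}e^{-qD_{t+\delta}}\big)=\mathbb E^{\mathbb Q}\int_t^{t+\delta}e^{-qD_u}\ell_u\,du,$$

where

$$\ell=(\pi-\hat\pi)\big(\mu_S-r+\rho\sigma_S\sigma_Y\partial_y\log(hf)\big)-\tfrac12\gamma(\bar y)\sigma_S^2(\pi^2-\hat\pi^2).$$

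Let $\delta\le(T-t)/2$. By Lemma A.1 and its proof, the density of $\mathbb Q$, $e^{\pm qD_u}$ and $\ell_u$ have fourth moments at most $e^{C(1+|\bar y|)}$ under the bridge law. The change in the log certainty equivalent, divided by $\delta$, thus tends to $\ell_t$ and is bounded by $e^{C(1+|\bar y|)}$. By dominated convergence,

$$\lim_{\delta\downarrow0}\delta^{-1}(J^{\pi_\delta}-J^{\hat\pi})=\int\ell_tf\,d\bar y.$$

This is a strictly concave quadratic in $\pi(t,w,y)$ that vanishes at $\hat\pi(t,y)$. Since $\int\partial_yf\,d\bar y=0$, it is nonpositive on $[\underline\pi,\overline\pi]$ exactly when (3.1) holds.

*Existence.* The right side of (3.1) maps the closed convex set of continuous $[\underline\pi,\overline\pi]$-valued functions on $[0,T)\times\mathbb R$ into itself. We use the topology of locally uniform convergence.

Apply interior $W^{1,2}_p$ estimates to $\log(hf)$, using Lemma A.1. On compact sets, $\partial_y\log h^{\bar y}$ has a Hölder norm bounded by a polynomial in $|\bar y|$, uniformly in the control. The image of the map is therefore relatively compact and consists of locally Hölder functions. The map is continuous by the stability noted in Lemma A.1 and dominated convergence. The Schauder–Tychonoff theorem gives a fixed point. ∎

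In particular, the kernels $K^z$ of an equilibrium are classical solutions for $s>0$.

### A.3 Proof of Theorem 3.2(a)

In Steps 1–5, constants depend only on $m_0$. All statements hold for $n$ large enough, where the required size may depend on every model parameter but not on the equilibrium. Put $L=n^{11/20}$ and $z_\pm=\omega y_\pm/\sigma_Y$.

**Preliminaries.** Only states $z<z_+$ distinguish (3.1) from (3.4). Lemma A.1(2) therefore gives, with a constant depending on the model but not on $T$,

$$|b-\Pi_I(\alpha\bar\xi)|\le C\int_{z<z_+}Q\,\phi\,dz.\tag{A.3}$$

Likewise, the argument of the projection in (3.1) differs from $\pi_L>\overline\pi$ by at most $C\int_{z>z_-}Q\phi\,dz$. For $s\le n$, Gaussian tails beyond distance $L$ are smaller than every power of $n$. Together with Lemma A.1(3), this yields the following for $1\le s\le n$:

- **(F1)** $b(s,x)=1$ for $x\le-L$.
- **(F2)** If $z\le n$ and $L\le x\le z-L$, there is $p\in[\xi^0(s,x),\xi^z(s,x)]$ with $|b-\Pi_I(\alpha p)|\le n^{-10}$.
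- **(F3)** $|\xi^z|\le Cn^4$ for $|x|,|z|\le n$.

Let $p_-<0<p_+$ be the roots of $\mathcal H_*=\lambda$, and put $v=-\mathcal H_*'(p_-)$. From $\lambda p^2\le\mathcal H_*(p)\le p^2/2$ and the bounds on $\mathcal H_*''$,

$$\sqrt{1-\kappa}\le|p_\pm|\le1,\qquad \tfrac14\le v\le1,\qquad p_+-\alpha\ge\tfrac{m_0}2,\qquad\lambda-\mathcal H_*(\alpha)\ge\tfrac{m_0}2.\tag{A.4}$$

Let $b^*=\Pi_I(\alpha p_-)$. If $\alpha\le\beta$, then $p_-=-1$ and $b^*=-\alpha$. Otherwise $p_->-1$, which forces $\alpha p_-\notin I$ and $b^*=-\beta$. Thus $b^*$ corresponds to $\pi^*$.

**Step 1: rough bounds.** The function $G^z=K^ze^{-\alpha(x-z)-\lambda s}$ is the fundamental solution of

$$\mathcal PG:=\mathcal LG-\alpha(1-b)G_x+kG=0,\qquad k=\tfrac12(1-b)(1+b-2\kappa)\ge\tfrac{m_0}2(1-b).$$

Since $k\ge0$, Lemma A.1(1) at $s=1$ and the maximum principle give

$$G^z(s,x)\le C\qquad(s\ge1).\tag{A.5}$$

Let $g(s,x;s',x')$ be the transition kernel of $\mathcal P$, so that $G^z=g(\cdot,\cdot\,;0,z)$. For $0\le s'<s\le n$,

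$$g(s,x;s',x')\ge e^{-C(L+|x|+|x'|)}\quad\text{if }s-s'\ge|x|+|x'|+3L.\tag{A.6}$$

To see this, use the Chapman–Kolmogorov equation with three legs. The first goes from $x$ to $[-2L-1,-2L]$ in time $|x|+L$. The last goes from that interval to $x'$ in time $|x'|+L$. Lemma A.1(1) bounds both from below. During the middle leg the path stays in $(-\infty,-L)$, where $\mathcal P=\mathcal L$ by (F1), and ends in the same interval. By reflection, this has probability at least $c/\sqrt n$.

**Step 2: the terminal state is forgotten.** We show that there are $\Lambda\ge5$ and $\delta_0\in(0,1/4]$ with the following property. If $N$ is a fixed positive multiple of $n$ with $\Lambda N<n$, and $z=\delta_0N$, then

$$\operatorname{osc}\log(K^z/K^0)\le CL\quad\text{on }[\Lambda N,n]\times[L,z].\tag{A.7}$$

*A barrier.* On $[4N,n]\times[L,N]$ put $\psi=\log(G^0G^{2N})$. By Step 1, $|\psi|\le C_1N$. Let $g_1=\xi^0-\alpha$ and $g_2=\xi^{2N}-\alpha$. For small $\eta>0$ put $\theta=256\eta^2\le1/8$. For $|a|\le\eta$, the function $\Psi=\exp(\theta\psi+ax-\eta^2s)$ satisfies

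$$\begin{aligned}\frac{\mathcal P\Psi}\Psi&=\tfrac\theta2(g_1^2+g_2^2)+(1-2\theta)k-\alpha a(1-b)-\eta^2-\tfrac12\big(\theta(g_1+g_2)+a\big)^2\\&\ge\tfrac\theta4(g_1^2+g_2^2)+\big(\tfrac{3m_0}8-\eta\big)(1-b)-2\eta^2 .\end{aligned}$$

If $b\le3/4$, this is nonnegative for small $\eta$. If $b>3/4$, take $p$ from (F2), applied with terminal state $2N$. Since $\kappa<1/2$, we have $\alpha(p-\alpha)\ge1/4-n^{-10}$, and hence $|p-\alpha|\ge1/4$. Because $p-\alpha\in[g_1,g_2]$, the first term is then at least $4\eta^2$.

Thus $\Psi$ is a supersolution, and it remains one if the factor $e^{-\eta^2s}$ is dropped. Fix $\eta$ so small that also $2\theta C_1\le\eta/8$.

Suppose that $\mathcal PG=0$ on $[s_0,s']\times[L,N]$, with $4N\le s_0<s'\le n$. Suppose also that $G\le C$ there and that $G\le M$ on $x=L$, where $M\ge0$. Compare $G$ with

$$M+Ce^{\theta(\psi-\min\psi)}\big(e^{-\eta(N-x)}+e^{-\eta^2(s-s_0)}\big).$$

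This gives

$$G(s,x)\le M+e_n\quad\text{for }s\ge s_0+N/\eta,\ L\le x\le N/2,\qquad e_n:=2Ce^{-3\eta N/8}.\tag{A.8}$$

We may also use $Me^{\theta(\psi-\min\psi)-\eta(x-L)}$ in place of the constant $M$. This shows that at $x=N/2$, (A.8) holds with $M/2$ instead of $M$.

Using (A.6), choose $\delta_0$ so that

$$G^z(s,x)\ge e^{-\eta N/4}\quad\text{for }s\ge N,\ |x|\le z.\tag{A.9}$$

In this region $e_n$ is negligible compared with $G^z$.

*Values on $x=L$.* Let $\Gamma(s)=\max\{G^z(s',x):1\le s'\le s,\ |x|\le L\}$ and $s_1=4N+N/\eta$. We have

$$G^z(s_1,x)\le\Gamma(s_1)+e_n\quad\text{for all }x\le N/2.$$

For $x\ge L$ this is (A.8). For $x\le-L$ it follows from the maximum principle, because $G^z(1,x)\le e^{-L^2/4}\le e_n$ there. Also, $G^z(s,N/2)\le\Gamma(n)/2+e_n$ for $s\ge s_1$. The maximum principle on $[s_1,n]\times(-\infty,N/2]$ now gives

$$\Gamma(n)\le\max\{\Gamma(s_1),\Gamma(n)/2\}+e_n .$$

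By (A.9), $\Gamma(n)\le2\Gamma(s_1)$.

Conversely, by (F3), at some time $s'\le s_1$ we have $G^z\ge\Gamma(s_1)/2$ on an interval of length $n^{-5}$ in $[-L,L]$. By (A.6), $G^z(s,L)\ge e^{-CL}\Gamma(s_1)$ for $s\ge s_2:=s_1+N$. Step 1 also gives $|\log G^0(s,L)|\le CL$ for these $s$. Hence

$$e^{-CL}\Gamma(s_1)G^0\le G^z\le e^{CL}\Gamma(s_1)G^0\quad\text{on }[s_2,n]\times\{L\}.$$

*Interior values.* Apply (A.8), with $M=0$ and $s_0=s_2$, to

$$G^z-e^{CL}\Gamma(s_1)G^0\qquad\text{and}\qquad e^{-CL}\Gamma(s_1)G^0-G^z.$$

Both are bounded above by a constant, by (A.5). Absorbing $e_n$ by (A.9) proves (A.7) with $\Lambda=5+2/\eta$.

We now fix

$$N=\frac{16\nu n}{m_0\delta_0},\qquad c_1=\frac{m_0\delta_0}{16(\Lambda+2)},\qquad s_*=(\Lambda+2)N=\frac{\nu n}{c_1}.$$

The hypothesis $\mu_Y<\mu_1$ means $s_*<n$. The time interval in part (a) corresponds to $s\in[s_*,n]$.

**Step 3: $\log K^0$ is close to a plane.** Let $U=\log K^0$. Let $W$ be $\log(K^z/K^0)$ minus a constant, chosen so that $|W|\le CL$ on the rectangle in (A.7). Lemma A.1(3) gives $W_x\ge0$.

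Put $F=U+W/(1-\kappa)$. Up to a constant, $F=(\log K^z-\kappa\log K^0)/(1-\kappa)$. By (3.2), (F2), (F3) and Lemma 3.3,

$$\mathcal LU\ge\mathcal H_*(U_x)\ \text{ everywhere},\qquad\mathcal LF\le\mathcal H_*(F_x)+1/n\ \text{ for }s\geq1,\ L\le x\le z-L.\tag{A.10}$$

We claim that $R=U-\lambda s-p_-x$ satisfies

$$|R|\le CL\quad\text{on }\mathcal B=[(\Lambda+1)N,n]\times[L,m_0z/8].\tag{A.11}$$

Note that $m_0z/8=2\nu n$.

For the upper bound, work on $[\Lambda N,n]\times[L,z/2]$, where (A.5) gives $F\le\lambda s+\alpha x+CL$. The three affine functions

$$\begin{aligned}\ell_1&=\lambda s+p_-x,\\ \ell_2&=\lambda s+\alpha z/2+p_+(x-z/2),\\ \ell_3&=\lambda s+\alpha x-(\lambda-\mathcal H_*(\alpha))(s-\Lambda N)\end{aligned}$$

solve $\mathcal L\ell=\mathcal H_*(\ell_x)$. The function $\bar F=(1-\kappa)^{-1}\log\sum_je^{(1-\kappa)\ell_j}$ is a supersolution. Indeed, with weights proportional to $e^{(1-\kappa)\ell_j}$, $\bar F_x$ is the mean slope and $\bar F_{xx}$ is $1-\kappa$ times the variance of the slopes, while $\mathcal H_*''\ge1-\kappa$.

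On the parabolic boundary $F\le\bar F+CL$, so the same bound holds inside after enlarging $C$. By (A.4), $\ell_2,\ell_3\le\ell_1$ on $\mathcal B$. Hence $R\le CL$ there.

For the lower bound, convexity and (A.10) give $\mathcal LR\ge-vR_x$. On $[\Lambda N,n]\times[L,z]$, (A.6) gives $R\ge-CN$, and $R\ge-CL$ on $x=L$. Comparison with exact solutions of $\mathcal Lg=-vg_x$ yields

$$R\ge-CL-CN\big(e^{2v(x-z)}+e^{vx-v^2(s-\Lambda N)/2}\big).$$

Both exponentials are exponentially small on $\mathcal B$. This proves (A.11).

**Step 4: a finer estimate near the investor's path.** The error $L$ in (A.11) exceeds the spread $\sqrt n$ of the path, so we need to improve it. Let $O(s)=\operatorname{osc}_{|x-x_0|\le L}R(s,x)$. We show that

$$\int_{s_*}^nO(s)\,ds\le Cn^{7/5}.\tag{A.12}$$

Put $S=R+W/(1-\kappa)$ and $j(p)=\mathcal H_*(p_-+p)-\lambda+vp$. Then $j(0)=j'(0)=0$ and $\frac12\le j''\le1$. For $0<\epsilon<1$, strong convexity gives

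$$j((1-\epsilon)p+c)\le(1-\epsilon)j(p)+\frac{c^2}{2\epsilon}-\frac{\epsilon(1-\epsilon)}4\Big(p-\frac c\epsilon\Big)^2.$$

Completing the square, we obtain for $p'=(1-\epsilon)p+c$ and any $d$,

$$j(p')+d\,p'-(1-\epsilon)j(p)\le2(c^2+d^2)/\epsilon.\tag{A.13}$$

Take $\Delta=n^{17/20}$ and $\epsilon=n^{-3/20}$. Fix $s\in[s_*,n]$ and $x,x'\in[x_0-L,x_0+L]$, and let $d=(x'-x)/\Delta$. For $0\le u\le\Delta$ and $|\zeta|\le v\Delta/2$, define

$$\begin{aligned}\tilde R(u,\zeta)&=R\big(s-\Delta+u,\ x-v(\Delta-u)+\zeta\big),\\ \tilde S(u,\zeta)&=S\big(s-\Delta+u,\ x-v(\Delta-u)+\zeta+ud\big).\end{aligned}$$

All these points lie in $\mathcal B$. In the variables $(u,\zeta)$, (A.10) becomes

$$\mathcal L\tilde R\ge j(\tilde R_\zeta),\qquad\mathcal L\tilde S\le j(\tilde S_\zeta)+d\,\tilde S_\zeta+1/n .$$

Consider

$$\Theta=\tilde S-(1-\epsilon)\tilde R-C_2\frac{L\zeta^2}{\Delta^2}-C_3\frac{L^2u}{\epsilon\Delta^2}.$$

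Since $|\tilde R|,|\tilde S|\le CL$, a large $C_2$ excludes a maximum on the lateral boundary. At a maximum with $u>0$, we would have $\tilde S_\zeta=(1-\epsilon)\tilde R_\zeta+c$ with $|c|\le C_2L/\Delta$. By (A.13),

$$0\le\mathcal L\Theta\le\big(2C_2^2+8-C_3\big)\frac{L^2}{\epsilon\Delta^2}+\frac{C_2L}{\Delta^2}+\frac1n.$$

This is impossible for large $C_3$. The maximum is therefore attained at $u=0$. Evaluate $\Theta$ at $(\Delta,0)$ and use $\epsilon L=L^2/(\epsilon\Delta)=n^{2/5}$ to get

$$S(s,x')-R(s,x)\le\frac1{1-\kappa}\max_{|\zeta|\le v\Delta/2}W(s-\Delta,\,x-v\Delta+\zeta)+Cn^{2/5}.$$

Now $W$ is nondecreasing in space, and $x-v\Delta/2\le x_0-L\le x'$. With $W_0(s)=W(s,x_0-L)/(1-\kappa)$, it follows that

$$O(s)\le W_0(s-\Delta)-W_0(s)+Cn^{2/5}.$$

The integral of the difference telescopes and is at most $CL\Delta=Cn^{7/5}$. This proves (A.12).

**Step 5: convergence of the portfolio.** Expand $\mathcal H$ around $(b^*,p_-)$ and use the minimality of $b^*$ on $I$:

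$$\mathcal LR\ge-vR_x+\tfrac12R_x^2-\alpha(b-b^*)R_x+\tfrac12(b-b^*)^2\ge-vR_x+\lambda(b-b^*)^2 .$$

This holds for all $x$. By Lemma A.1, $R$ and $R_x$ grow polynomially in $(n,x)$ for $1\le s\le n$, so the events $|B_u|>L$ contribute negligibly. Itô's formula along $(n-u,x_0+B_u)$ and (A.11) give

$$\lambda\,\mathbb E\int_0^{n-s_*}(b-b^*)^2du\le CL+v\int_0^{n-s_*}\mathbb ER_x\,du .$$

Gaussian integration by parts gives

$$\mathbb ER_x=\frac1u\,\mathbb E\big[\big(R(n-u,x_0+B_u)-R(n-u,x_0)\big)B_u\big]\le\frac{O(n-u)}{\sqrt u}+\frac1n .$$

For $u\le\Delta$ use $O\le CL$, and for $u>\Delta$ use (A.12). We obtain

$$\mathbb E\int_0^{n-s_*}(b-b^*)^2du\le C\big(L\sqrt\Delta+n^{7/5}/\sqrt\Delta\big)\le Cn^{39/40}.$$

Dividing by $n$ proves part (a). ∎

### A.4 Proof of Theorem 3.2(b) and (c)

Write $\mathcal I[g](s,x)=\mathbb E\int_0^sg(s-u,x+B_u)\,du$. Let $V=\log\int K^zdz$. Then $\mathcal LV=\mathcal H(b,V_x)$, and the Feynman–Kac formula gives $0\le V\le s/2$.

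The function $g^z=\log(K^z/\phi)$ satisfies, with $\ell=(z-x)/s$,

$$\mathcal Lg^z-\ell g^z_x=\tfrac12(\xi^z-\ell)^2-\alpha b\xi^z+\tfrac12b^2 .$$

Since $\int\ell\phi\,dz=0$, the average of the right side against $\phi$ is at least $\mathcal H(b,\bar\xi)\ge\lambda\bar\xi^2$. Apply Itô's formula along the bridge until the remaining time is $\epsilon$, and average over $z$. The terminal term is $O(\sqrt\epsilon)$ by Lemma A.1(1). Letting $\epsilon\downarrow0$ and using Jensen's inequality gives

$$\lambda\,\mathcal I[\bar\xi^2]\le\int g^z\phi\,dz\le V .$$

Next, we have $b^2\le\kappa\bar\xi^2+C_0e^{s-x}$ for a constant $C_0$ independent of $T$. For $x\le z_++1$ this is immediate. Otherwise use $0\in I\subset[-1,1]$ and (A.3), where $1\le e^{z_+-z}$ and $s^{-1/2}\le|z-x|/\sqrt s$ on the domain of integration. Consequently,

$$\mathcal I[b^2]\le\frac\kappa\lambda V+2C_0e^{s-x}.\tag{A.14}$$

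Because $\kappa/\lambda<2$, we can choose $A\ge2$ such that $\vartheta=\frac12\big(1+\frac\kappa{A-1}\big)$ satisfies $\vartheta\kappa/\lambda<1$. The bounded function $\Phi=(e^{AV}-1)/A\ge V$ satisfies

$$\mathcal L\Phi=e^{AV}\big(\mathcal H(b,V_x)-\tfrac A2V_x^2\big)\le(1+A\Phi)\vartheta b^2\le\vartheta b^2+A\Phi .$$

Thus $\Phi\le\vartheta\,\mathcal I[b^2]+A\,\mathcal I[\Phi]$. Insert (A.14) and absorb the multiple of $V$ to obtain

$$\Phi\le C'C_0e^{s-x}+C'\mathcal I[\Phi],$$

where $C'$ depends only on $\kappa$.

Let $c=2C'+1$. Then $C'\mathcal I[e^{cs-x}]\le\frac12e^{cs-x}$, and $\mathcal I^m[\Phi]\le s^m\|\Phi\|_\infty/m!$. Iterating the last display and using (A.14) again gives

$$\mathcal I[b^2]\le CC_0e^{cs-x}.\tag{A.15}$$

Take $c_2=4c$ and $s^*=\min\{n,\nu n/c_2\}$. Up to a constant factor, the expectation in (b) is

$$\mathbb E\,\mathcal I[b^2](s^*,x_0+B_{n-s^*})\le n\,\mathbb P(x_0+B_{n-s^*}<\nu n/2)+CC_0e^{-\nu n/4},$$

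which tends to zero.

If $\gamma\equiv\bar\gamma$, then (3.4) is exact and we may take $C_0=0$. By (A.15) and continuity, $b\equiv0$. Proposition 3.1 supplies existence, which proves (c). ∎

### A.5 Proof of Proposition 3.4

Since $\underline\pi\le0<\pi_0$, we have $0<b_0\le\beta<1$. Let $\nu<1/3$ and $|z-x_0|\le L$. For large $n$, this state has risk aversion $\bar\gamma$, and (A.6) gives

$$\log K^z(n,x_0)\ge\lambda n-C(\nu n+L).$$

By (3.3), its log certainty equivalent minus $\log w+rT$ is at most

$$-\frac{\lambda(1-b_0^2)n-C(\nu n+L)}{\bar\gamma-1}.$$

For every other state, Jensen's inequality bounds this quantity by the expected log discounted return under the bridge. That is at most $C(n+|z-x_0|)$, so these states contribute at most $o(1)$ to the Gaussian average. The claim follows once $C\nu<\lambda(1-b_0^2)$. ∎
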